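# Volume guarantees for highly robust weakly efficient solutions of uncertain strongly convex multi-objective programs, and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a multi-objective program with many weakly efficient solutions must have highly robust ones. The programs considered have $n\ge 2$ variables and differentiable $\mu$-strongly convex objectives, each perturbed by a linear term of norm at most $\beta$. Their nominal weakly efficient solutions lie in a ball of radius $R$. For quadratic objectives, we prove that the weakly efficient solutions which are not highly robust have volume $O_n(R^{n-1}\beta/\mu)$, whatever the number and the conditioning of the objectives. This bounds the radius of highly robust weak efficiency from below in terms of the volume of the weakly efficient set, optimally up to a factor depending on $n$. (That volume can be positive only with more than $n$ objectives.) We then show that no guarantee of this kind, independent of conditioning, holds for smooth objectives: $n+1$ of them can make an arbitrarily large fraction of a convex body efficient while the radius is arbitrarily small. Finally, for objectives with $L$-Lipschitz gradients, the volume bound holds with the extra factor $(L/\mu)^{(n-1)/2}$. This factor is optimal, up to constants depending on $n$, when the number of objectives is unrestricted.

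**Keywords.** Robust optimization. Multi-objective optimization. Highly robust solutions. Condition number. Nikodym sets.

## 1 Introduction

A feasible point of an uncertain multi-objective program is *highly robust* if no scenario destroys its (weak) efficiency. The notion goes back to Bitran [2] and received its present name from Ide and Schöbel [11]. Since such points need not exist, Goberna, Jeyakumar, Li and Vicente-Pérez [9] introduced the *radius of highly robust weak efficiency*, the supremum of the uncertainty levels at which they do. Under ball uncertainty, they identified it with the supremum of the sharpness moduli of the nominal solutions. They left open the problem of expressing it through the data, even for convex quadratic programs.

The available estimates are local. The radii in [8, 17] measure the robustness of one given solution, and the characterizations in [6, 16] test one given point. The existence theorem [9, Theorem 9] needs a point at which the normal cone of the feasible set has nonempty interior, so it says nothing about interior solutions. For strongly convex objectives, the topology of the efficient set is studied in [10] and its sensitivity to linear perturbations in [1]. We are not aware of earlier bounds on how much of that set is highly robust.

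As an illustration, suppose that one parameter vector $x\in\mathbb R^n$ must be fitted to $m$ data sets, with losses
$$f_i(x)=\tfrac12\|D_ix-y_i\|^2+\tfrac\mu2\|x\|^2 .$$
Errors in the responses $y_i$ perturb these losses linearly. When $m>n$, the efficient set may have positive volume. This volume can be estimated by sampling, because testing the efficiency of a point is a linear feasibility problem. Does a large volume certify a large radius, and is a typical efficient solution then highly robust?

If every Hessian equals $\mu I$, both answers are affirmative. The efficient set is then the convex hull of the individual minimizers [12], and a bounded convex set of large volume has a large inradius. In general the efficient set is not convex. This paper determines how far the affirmative answers extend. Let $n\ge2$, let the objectives be $\mu$-strongly convex and subject to linear perturbations of norm at most $\beta$, and let the nominal weakly efficient set have volume $V$ and lie in a ball of radius $R$. Our results are as follows.

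- In Section 3, we treat quadratic objectives. The weakly efficient solutions that are not highly robust have volume $O_n(R^{n-1}\beta/\mu)$, and so the radius is $\Omega_n(\mu V/R^{n-1})$. Neither the number of objectives nor the largest eigenvalues of their Hessians enter these bounds.
- In Section 4, we show that this fails for smooth objectives. On any convex body, there are $n+1$ infinitely differentiable $1$-strongly convex objectives for which a fraction $1-\varepsilon$ of the feasible points is efficient and the radius is at most $\varepsilon$.
- In Section 5, we treat objectives with $L$-Lipschitz gradients. The best constant in the volume bound, taken over all $\beta$ and all numbers of objectives, is $\Theta_n\big((L/\mu)^{(n-1)/2}\big)$.

## 2 Preliminaries: highly robust interior solutions

Throughout, $n\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_n$ for the closed unit ball, $\omega_n$ for its volume and $\Delta_m$ for the unit simplex of $\mathbb R^m$. For $R>0$, we put $\operatorname{vol}_R Z:=\operatorname{vol}Z/(\omega_nR^n)$. The dual of a cone $K$ is $K^*:=\{p:\langle p,q\rangle\ge0\ \forall q\in K\}$. A function $f$ is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. For $0<\mu\le L$, we denote by $\mathcal F_{\mu,L}$ the class of $\mu$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient.

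Following [9], we consider the family
$$(P_u^\beta)\qquad \operatorname*{V-min}_{x\in X}\ \big(f_1(x)+\langle u_1,x\rangle,\dots,f_m(x)+\langle u_m,x\rangle\big),\qquad u_i\in\beta\mathbb B_n,\ i\in I:=\{1,\dots,m\}.$$
The robust feasible set $X$ is nonempty, closed and convex. The functions $f_i:\mathbb R^n\to\mathbb R$ are differentiable and $\mu$-strongly convex, with $\mu>0$. The problem with $u=0$ is denoted by $(\widetilde P)$.

**Definition 1 (Highly robust solutions and their radius [9]).** We denote by $X_h^\beta$ the set of points that are weakly efficient for $(P_u^\beta)$ for all $u\in(\beta\mathbb B_n)^m$. The radius of highly robust weak efficiency is
$$\delta(\widetilde P):=\sup\{\beta\ge0:X_h^\beta\ne\emptyset\}.$$

In particular, $X_h^0$ is the weakly efficient set of $(\widetilde P)$. By strict convexity, weak efficiency and efficiency coincide in all these problems.

For $\lambda\in\Delta_m$, let $a_\lambda$ be the minimizer of $\sum_i\lambda_if_i$ over $\mathbb R^n$, and let
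$$E:=\{a_\lambda:\lambda\in\Delta_m\}=\{x:0\in\operatorname{conv}\{\nabla f_i(x):i\in I\}\}.$$
Strong convexity gives $\mu\|a_{\lambda'}-a_\lambda\|\le\|\sum_i(\lambda_i'-\lambda_i)\nabla f_i(a_\lambda)\|$. Hence $\lambda\mapsto a_\lambda$ is continuous and $E$ is compact. The same inequality then shows that this map is Lipschitz, so $\operatorname{vol}E>0$ requires $m\ge n+1$.

The next lemma is the standard first-order test, specialized to interior points (cf. [9, Proposition 10]).

**Lemma 2 (Interior solutions).** *Let $x\in\operatorname{int}X$ and $\beta\ge0$. Then $x\notin X_h^\beta$ if and only if some unit vector $e$ satisfies*
$$\langle\nabla f_i(x),e\rangle>-\beta\quad\forall i\in I. \tag{1}$$
*Moreover, a point $x\in\mathbb R^n$ lies outside $E$ if and only if (1) holds with $\beta=0$ for some unit vector $e$.*

**Proof.** By convexity and differentiability, an interior point $x$ fails to be weakly efficient in scenario $u$ exactly when there is a common descent direction $-e$, that is, when $\langle\nabla f_i(x)+u_i,e\rangle>0$ for all $i$. For a unit vector $e$, the left-hand side is largest at $u_i=\beta e$. This proves the first assertion. The second follows from the separation theorem. ∎

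Consequently,
$$U^\beta:=(X_h^0\setminus X_h^\beta)\cap\operatorname{int}X$$
is the intersection of $E$ with an open set. It has the same volume as $X_h^0\setminus X_h^\beta$, because $\operatorname{bd}X$ is a null set.

**Links to general uncertainty sets.** The paper [9] also allows $u_i\in\beta\mathcal W_i$, where $\varepsilon\mathbb B_n\subseteq\mathcal W_i\subseteq\rho\mathbb B_n$. The corresponding highly robust set lies between $X_h^{\rho\beta}$ and $X_h^{\varepsilon\beta}$. Our bounds and examples therefore carry over after rescaling $\beta$.

## 3 Bounds for the radius of uncertain convex quadratic programs

The main idea of this section is to attach a norm to each point outside $E$. Its unit ball misses $E$ and varies slowly with the point, much as Dikin ellipsoids do in interior-point theory [14]. Every non-robust solution turns out to lie very close to one of these balls.

**Theorem 3 (Volume bound: quadratic objectives).** *Let $f_i(x)=\frac12x^\top A_ix+c_i^\top x$, with $A_i$ symmetric and $A_i\succeq\mu I$. Suppose that $X_h^0$ lies in a ball of radius $R$. Then, for every $\beta>0$,*
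$$\operatorname{vol}_R(X_h^0\setminus X_h^\beta)\le\Gamma_n\frac{\beta}{\mu R},\qquad\text{where }\Gamma_n:=29\,n^2\,9^n. \tag{2}$$

**Proof.** Put $t:=R/n$ and $\varepsilon:=\beta/(\mu t)$. If $\varepsilon>1/n$, the right-hand side of (2) exceeds $1$, so we assume that $\varepsilon\le1/n$. Write $A_\lambda:=\sum_i\lambda_iA_i$ and $|w|_\lambda:=(w^\top A_\lambda w)^{1/2}$. For $z\notin E$, define the norm
$$\|w\|_z:=\max\left\{\frac{\|w\|}{t},\ \max_{\lambda\in\Delta_m}\frac{|w|_\lambda}{|z-a_\lambda|_\lambda}\right\},$$
which is jointly continuous in $(z,w)$. Let $B_z$ be its open unit ball. Since $\|a_\lambda-z\|_z\ge1$ for all $\lambda$,
$$(z+B_z)\cap E=\emptyset. \tag{3}$$
If $z'\in z+\frac12B_z$, then $\frac12|z-a_\lambda|_\lambda\le|z'-a_\lambda|_\lambda\le\frac32|z-a_\lambda|_\lambda$ for all $\lambda$, and hence
$$\tfrac12B_z\subseteq B_{z'}\subseteq\tfrac32B_z. \tag{4}$$

For $z'\notin E$, let $V(z')$ be the set of points $y\in E$ such that
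$$\|y-z'\|_{z'}\le3+2\varepsilon\quad\text{and}\quad z'+\sigma(y-z')\notin E\ \text{ for all }\sigma\in[0,(1+2\varepsilon)^{-1}].$$
On any ray from $z'$, the distances from $z'$ of two points of $V(z')$ have ratio less than $1+2\varepsilon$. Integration in polar coordinates gives
$$\frac{\operatorname{vol}V(z')}{\operatorname{vol}B_{z'}}\le\big(1-(1+2\varepsilon)^{-n}\big)(3+2\varepsilon)^n\le2n\varepsilon(3+2\varepsilon)^n. \tag{5}$$

Now fix $y\in U^\beta$, and let $e$ satisfy (1) at $y$. Put $\hat y:=y+\varepsilon te$ and $z:=\hat y+te$. For every $\lambda\in\Delta_m$,
$$\langle A_\lambda(\hat y-a_\lambda),e\rangle=\sum_i\lambda_i\langle\nabla f_i(y),e\rangle+\varepsilon t|e|_\lambda^2\ge-\beta+\varepsilon t\mu=0.$$
Expanding the square, we obtain $|z-a_\lambda|_\lambda^2\ge|te|_\lambda^2>0$. Thus $z\notin E$ and $\|te\|_z\le1$, so that $\|y-z\|_z\le1+\varepsilon$.

We claim that $y\in V(z')$ for every $z'\in z+\frac12B_z$. First, $\|y-z'\|_z\le\frac32+\varepsilon$. By (4), this gives $\|y-z'\|_{z'}\le3+2\varepsilon$. It also gives $\|y-z'\|\le2t$. Second, for $0\le\sigma\le(1+2\varepsilon)^{-1}$,
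$$\|z'+\sigma(y-z')-z\|_z<\frac{1-\sigma}2+\sigma(1+\varepsilon)\le1.$$
The claim now follows from (3).

Enlarge the ball containing $X_h^0$ to radius $R+2t$, remove $E$ from it, and call the resulting set $Z$. By the claim and (4), every $y\in U^\beta$ satisfies
$$\int_Z\frac{\mathbf 1_{V(z')}(y)}{\operatorname{vol}B_{z'}}\,dz'\ge\frac{2^{-n}\operatorname{vol}B_z}{(3/2)^n\operatorname{vol}B_z}=3^{-n}.$$
The integrand is Borel in $(y,z')$, since $E$ is compact. Integrating over $y$ and using (5), we get
$$\operatorname{vol}_RU^\beta\le3^n\cdot2n\varepsilon\Big(3+\frac2n\Big)^n\Big(1+\frac2n\Big)^n\le2\exp(8/3)\,n\,9^n\varepsilon .$$
As $2\exp(8/3)<29$ and $\varepsilon=n\beta/(\mu R)$, this proves (2). ∎

**Corollary 4 (Existence of solutions: quadratic objectives).** *Under the assumptions of Theorem 3,*
$$\delta(\widetilde P)\ge\beta_0:=\frac{\mu R}{\Gamma_n}\operatorname{vol}_R X_h^0 .$$
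*If $\beta_0>0$ and $0<\eta<1$, then a uniformly distributed point of $X_h^0$ belongs to $X_h^{\eta\beta_0}$ with probability at least $1-\eta$.*

**Proof.** The second assertion is (2) with $\beta=\eta\beta_0$. The first is trivial if $\beta_0=0$, and otherwise follows by letting $\eta\to1$. ∎

The next example shows that both results are optimal up to factors depending only on $n$.

**Example 5.** Let $Q$ be a polytope in $\operatorname{int}X$ with vertices $a_i$, and let $f_i(x)=\frac\mu2\|x-a_i\|^2$. By scalarization, $X_h^0=Q$. By Lemma 2,
$$X_h^\beta=\{x:x+(\beta/\mu)\mathbb B_n\subseteq Q\}.$$
Take $Q=[-1,1]^{n-1}\times[-h,h]$ with $0<h\le1$, and $R=\sqrt n$. Then $\delta(\widetilde P)=\mu h$, and both $X_h^0$ and $X_h^0\setminus X_h^{\mu h}$ have volume $2^nh$.

## 4 Smooth programs with many efficient solutions and a small radius

The bound in Corollary 4 involves only $\mu$, $R$ and a volume, so one might expect it to hold for all strongly convex objectives. In fact, no positive function of these three quantities bounds the radius from below. This is already so with the least number of objectives that allows a positive volume.

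**Theorem 6 (Failure of the volume guarantee).** *Let $X\subseteq\mathbb R^n$ be compact and convex with nonempty interior, and let $0<\varepsilon<1$. There exist $L\ge1$ and $n+1$ infinitely differentiable objectives in $\mathcal F_{1,L}$ such that*
$$\operatorname{vol}X_h^0\ge(1-\varepsilon)\operatorname{vol}X\qquad\text{and}\qquad\delta(\widetilde P)\le\varepsilon .$$

The proof uses a finite analogue of the sets of Nikodym [15] and Falconer [7], which have full measure although each of their points lies on a line, or a hyperplane, meeting the set nowhere else. We need the pieces to be linearly ordered as well. We can then build convex functions from them by using rapidly growing slopes, a device familiar from convex interpolation of nested level sets (see [3]).

Write $x=(s,b)\in\mathbb R^{n-1}\times\mathbb R$. A *cell* is a set
$$Q=\{(s,b):s\in J,\ \phi(s)\le b\le\psi(s)\}.$$
Here the *base* $J$ is a compact axis-parallel box with nonempty interior, and $\phi,\psi$ are affine functions with gradients of norm less than $1$ and $\phi<\psi$ on $J$. The *thickness* of $Q$ is $\psi-\phi$. A cell of constant thickness is a *slab*.

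A *stack* is a sequence of cells $Q_1,\dots,Q_p$ such that, for each $j$ and each $\chi\in\{\phi_j,\psi_j\}$,
$$b<\chi(s)\ \text{ on }Q_k\text{ for }k<j,\qquad b>\chi(s)\ \text{ on }Q_k\text{ for }k>j. \tag{6}$$
The cells of a stack are pairwise disjoint, and every subsequence of a stack is a stack.

**Lemma 7 (Splitting a cell).** *Let $Q$ be a cell of a stack, with base $J$ and thickness $w_1+w_2$, where $w_1,w_2$ are affine and nonnegative on $J$. For $i=1,2$, let $J_i\subseteq J$ be a box on which $w_i>0$, and let $0<\xi<1$. For every sufficiently large integer $H$, one can replace $Q$ by $H$ cells with base $J_i$ and thickness $\xi w_i/H$ for each $i=1,2$, all contained in $Q$, and obtain a stack again. If $J_2$ is empty, the corresponding cells are omitted.*

**Proof.** Start from $\chi_0=\phi$ and add $w_1/H$ and $w_2/H$ alternately. This gives affine functions with $\chi_0\le\dots\le\chi_{2H}=\psi$ on $J$. If $\chi_k-\chi_{k-1}=w_i/H$, let the $k$-th new cell have base $J_i$ and bounding functions
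$$\chi_{k-1}+\tfrac{1-\xi}{2H}w_i\quad\text{and}\quad\chi_k-\tfrac{1-\xi}{2H}w_i .$$
On this cell, $\chi_{k-1}(s)<b<\chi_k(s)$. Its bounding functions lie between $\chi_{k-1}$ and $\chi_k$ on all of $J$. So (6) holds among the new cells.

The new cells lie in $Q$, so they satisfy (6) with respect to the bounding functions of the other old cells. Finally, the coefficients of each new bounding function are within $O(1/H)$ of those of a convex combination of $\phi$ and $\psi$. All such combinations satisfy the strict inequalities (6) on the other old cells and have gradients of norm less than $1$. By compactness, so do the new bounding functions when $H$ is large. ∎

**Lemma 8 (Stacks of small slabs).** *For every axis-parallel cube and every $\rho>0$, there is a stack of slabs of diameter at most $\rho$ which covers the cube except for a set of volume at most $\rho$.*

**Proof.** By scaling and translation, we may start from the stack consisting of the single slab $[0,1]^n$.

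We first describe an operation that shortens bases in the $k$-th coordinate. Take a slab of thickness $w$, and let $t$ be the coordinate $s_k$, rescaled to range over $[0,1]$ on its base. Fix an integer $q\ge2$ and $0<\xi<1$.

Apply Lemma 7 to $w=wt+w(1-t)$, with bases $\{t\ge1/q\}$ and $\{t\le1-1/q\}$. Then, successively for $r=1,\dots,q-1$, split each resulting cell with base $\{t\ge r/q\}$ and thickness of the form $c\,(t-\frac{r-1}q)$ according to
$$c\Big(t-\frac{r-1}q\Big)=\frac cq+c\Big(t-\frac rq\Big).$$
The first summand keeps its base. The second receives the base $\{t\ge(r+1)/q\}$, and is omitted when $r=q-1$. Treat the cells coming from $w(1-t)$ symmetrically.

Only slabs remain. For each $r$, those with base $\{t\ge r/q\}$ have total thickness $\xi^{r+1}w/q$, and so do those with base $\{t\le1-r/q\}$. Hence at least a fraction $\xi^q(1-1/q)$ of the volume is retained.

For a stack, let $S_k$ be the sum, over its slabs, of the volume times the $k$-th side length of the base. Applying the operation to every slab multiplies $S_k$ by at most
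$$\frac2q\sum_{r=1}^{q-1}\Big(1-\frac rq\Big)^2\le\frac23 ,$$
and it does not increase the other sums $S_{k'}$.

Repeat this sufficiently often in every coordinate, with $q$ large and $\xi^q$ close to $1$. Both the lost volume and $\sum_j\operatorname{vol}(Q_j)\operatorname{diam}(J_j)$ become as small as we wish. By Markov's inequality, we may then delete the slabs with $\operatorname{diam}J_j>\rho/3$ at an arbitrarily small cost in volume. A last application of Lemma 7 to each slab, with $w_1=w_2$, unchanged bases and $\xi$ close to $1$, makes all thicknesses at most $\rho/3$. Since the gradients have norm less than $1$, all diameters are then at most $\rho$. ∎

**Proof of Theorem 6.** Choose a compact convex set $X'$ and $r>0$ with $X'+3r\mathbb B_n\subseteq X$ and $\operatorname{vol}X'\ge(1-\varepsilon/2)\operatorname{vol}X$. Apply Lemma 8 to a cube containing $X$, with
$$\rho:=\min\{\varepsilon/(4n),\ \varepsilon\operatorname{vol}(X)/2\}.$$
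Let $Q_1,\dots,Q_p$ be the resulting slabs, and pick $c_j\in Q_j$.

*Construction of the objectives.* For $\eta>0$, put
$$h_j^+(s,b):=b-\phi_j(s)+\eta,\qquad h_j^-(s,b):=\psi_j(s)-b+\eta .$$
Because $Q_j$ is a slab, $\nabla h_j^\pm=\pm\nu_j$, where $\nu_j:=(-\nabla\phi_j,1)$. Both functions are positive on $Q_j$. For small $\eta$, (6) shows that $h_j^+$ is negative on all earlier slabs and $h_j^-$ is negative on all later ones. Define
$$F^+(x):=\max_j\{M^jh_j^+(x)-\langle c_j,x\rangle\},\qquad F^-(x):=\max_j\{M^{2p+1-j}h_j^-(x)-\langle c_j,x\rangle\}.$$
In either maximum, every term with a higher power of $M$ than the $j$-th has a negative coefficient of that power on $Q_j$. So, for large $M\ge2$, the $j$-th term is strictly the largest on $Q_j$, and hence on a neighbourhood of $Q_j$.

Let $\zeta$ be a $C^\infty$ probability density supported in a sufficiently small ball about $0$, of radius at most $r$. For $\Lambda>0$, set
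$$G^\pm:=\tfrac12\|\cdot\|^2+\zeta*F^\pm+\Lambda\,\zeta*\operatorname{dist}^2(\cdot,X'+r\mathbb B_n).$$
These functions are $C^\infty$ and $1$-strongly convex, and their gradients are Lipschitz. Moreover,
$$\nabla G^+(x)=x-c_j+M^j\nu_j,\qquad\nabla G^-(x)=x-c_j-M^{2p+1-j}\nu_j\qquad\forall x\in Q_j\cap X'. \tag{7}$$
Let $v_1,\dots,v_n$ be the vertices of a regular simplex in $\mathbb R^{n-1}\times\{0\}$ with centre $0$ and circumradius $\varepsilon$. Its inradius is $\varepsilon/(n-1)$. The objectives are
$$f_i:=G^++\langle v_i,\cdot\rangle\quad(i=1,\dots,n),\qquad f_{n+1}:=G^-.$$

*The radius is small.* The last term of $G^\pm$ vanishes on $X'$ and is at least $\Lambda r^2$ outside $\operatorname{int}X$. Without this term, the objectives are bounded below and independent of $\Lambda$. So, for large $\Lambda$, every $a_\lambda$ lies in $\operatorname{int}X$. Each weakly efficient solution minimizes a weighted sum over $X$, and therefore $X_h^0=E\subseteq\operatorname{int}X$.

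Given $x\in E$, choose a unit vector $e\perp\nabla G^+(x)$ with $\langle\nabla G^-(x),e\rangle\ge0$. Then $\langle\nabla f_i(x),e\rangle\ge-\varepsilon$ for all $i$. By Lemma 2, $X_h^\beta=\emptyset$ for every $\beta>\varepsilon$.

*Most points are efficient.* Let $x\in Q_j\cap X'$. Write $c_j-x=y+\tau\nu_j$ with $y\in\mathbb R^{n-1}\times\{0\}$. Then $|\tau|\le\rho<1$ and $\|y\|\le2\rho$. The function
$$\sigma\mapsto\sigma M^j-(1-\sigma)M^{2p+1-j}$$
is at most $-1$ at $\sigma=1/2$ and at least $2$ at $\sigma=1$. So it equals $\tau$ for some $\sigma\in[1/2,1]$. Since $\|y/\sigma\|\le4\rho\le\varepsilon/n$, we have $y/\sigma\in\operatorname{conv}\{v_1,\dots,v_n\}$. By (7),
$$\sigma\big(\nabla G^+(x)+y/\sigma\big)+(1-\sigma)\nabla G^-(x)=x-c_j+y+\tau\nu_j=0 .$$
Thus $x\in E$. It follows that $\operatorname{vol}X_h^0\ge\operatorname{vol}X'-\rho\ge(1-\varepsilon)\operatorname{vol}X$. ∎

## 5 Optimal dependence on the condition number

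By Theorem 6, an extension of (2) to smooth objectives needs a further parameter. We now determine the exact order of its dependence on $L/\mu$.

**Theorem 9 (Volume bound: smooth objectives).** *Let $0<\mu\le L$.*

*(i) If $f_i\in\mathcal F_{\mu,L}$ for all $i\in I$, and $X_h^0$ lies in a ball of radius $R$, then, for every $\beta>0$,*
$$\operatorname{vol}_R(X_h^0\setminus X_h^\beta)\le2n^2\left(\frac{L+\mu}{2\sqrt{L\mu}}\right)^{n-1}\frac\beta{\mu R}\le2n^2\Big(\frac L\mu\Big)^{(n-1)/2}\frac\beta{\mu R}.$$
*In particular, $\delta(\widetilde P)\ge\frac{\mu R}{2n^2}(\mu/L)^{(n-1)/2}\operatorname{vol}_RX_h^0$.*

*(ii) There is a constant $c_n>0$, depending only on $n$, with the following property. For $X=\mathbb B_n$, there exist finitely many objectives in $\mathcal F_{\mu,L}$ and $\beta>0$ such that*
$$\operatorname{vol}_1(X_h^0\setminus X_h^\beta)\ge c_n\Big(\frac L\mu\Big)^{(n-1)/2}\frac\beta\mu .$$

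Part (i) rests on a cone condition. That such conditions control the size of a boundary is well known; see [4] for a planar result of this kind. Define $\theta\in\,]0,\pi/2[$ by
$$\cos\theta=\frac{L-\mu+2\mu/n}{L+\mu}.$$

**Lemma 10 (Cones without efficient points).** *Let $f_i\in\mathcal F_{\mu,L}$ for all $i\in I$, let $\beta\ge0$, and let a unit vector $e$ satisfy (1) at $x\in\mathbb R^n$. Then $x+tv\notin E$ whenever $t\ge n\beta/\mu$, $\|v\|=1$ and $\langle v,e\rangle\ge\cos\theta$.*

**Proof.** Let $f\in\mathcal F_{\mu,L}$ and $g:=\nabla f(x+w)-\nabla f(x)$. By [13, Theorem 2.1.12],
$$(L+\mu)\langle g,w\rangle\ge\|g\|^2+L\mu\|w\|^2 .$$
Equivalently, $\|g-\frac{L+\mu}2w\|\le\frac{L-\mu}2\|w\|$. Hence, for all $i$,
$$\langle\nabla f_i(x+tv),e\rangle>-\beta+t\Big(\frac{L+\mu}2\cos\theta-\frac{L-\mu}2\Big)=-\beta+\frac{t\mu}n\ge0 .$$
Lemma 2 gives the conclusion. ∎

**Proof of Theorem 9(i).** For a unit vector $v$, let
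$$U_v:=\{y\in U^\beta:y+tv\notin E\ \ \forall t\ge n\beta/\mu\}.$$
Since $U^\beta\subseteq E$, two points of $U_v$ on a line parallel to $v$ are less than $n\beta/\mu$ apart. So $\operatorname{vol}U_v\le(n\beta/\mu)\,\omega_{n-1}R^{n-1}$.

By Lemmas 2 and 10, each $y\in U^\beta$ belongs to $U_v$ for all $v$ in a spherical cap of angular radius $\theta$. This cap has area at least $\omega_{n-1}\sin^{n-1}\theta$. Integrating over the unit sphere, whose area is $n\omega_n$, we get
$$\operatorname{vol}_RU^\beta\le\frac{n^2}{\sin^{n-1}\theta}\,\frac\beta{\mu R}.$$
Finally, $\sin^2\theta\ge(1-\frac1n)\frac{4L\mu}{(L+\mu)^2}$ and $(1-\frac1n)^{-(n-1)/2}<2$. The bound on the radius follows as in Corollary 4. ∎

For part (ii), we replace a flat piece of surface by a fine staircase and repeat this on every step. Each repetition narrows a cone of admissible directions and increases the area seen from that cone. The scheme is in the spirit of the Venetian blinds of [7] and the staircase laminates of [5].

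Let $\mathbf e_1,\dots,\mathbf e_n$ be the canonical basis, and let $\mathbf 1$ be the sum of these vectors. Fix an integer $N\ge2$ and put $\gamma:=1/(2n^{3/2}N)$. For $\alpha\in\mathbb Z_+^n$ with $|\alpha|:=\sum_i\alpha_i\le N-1$, define
$$g_i^\alpha:=\frac{\alpha+(N-|\alpha|)\mathbf e_i}N,\qquad d^\alpha:=\frac1n\sum_{i=1}^ng_i^\alpha\in\Delta_n,$$
$$C_\alpha:=\operatorname{cone}\{g_1^\alpha,\dots,g_n^\alpha\}=\Big\{q:q_i\ge\frac{\alpha_i}N\langle\mathbf 1,q\rangle\ \forall i\Big\},\qquad K_\alpha:=\Big\{q:q_i\ge\frac{\alpha_i+1/(2n)}N\langle\mathbf 1,q\rangle\ \forall i\Big\}.$$
Summing the defining inequalities shows that $K_\alpha\subseteq\mathbb R^n_+$. All the linear forms defining these cones have norm at most $\sqrt n$.

Hence, for $q\in K_\alpha$, the open ball with centre $q$ and radius $\gamma\|q\|$ lies in $C_\alpha$. If $\|v+q\|<\gamma\|v\|/2$, then $\|q\|>\|v\|/2$, and so $-v$ belongs to this ball. Therefore
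$$v\notin-\operatorname{int}C_\alpha\quad\Longrightarrow\quad\operatorname{dist}(v,-K_\alpha)\ge\gamma\|v\|/2. \tag{8}$$
Also, if $\alpha'\ge\alpha$ and $|\alpha'|=N-1$, then $d^{\alpha'}=(\alpha'+\mathbf 1/n)/N$ and $d^{\alpha'}+\gamma\mathbb B_n\subseteq K_\alpha$. Thus
$$\langle p,d^{\alpha'}\rangle\ge\gamma\|p\|\quad\forall p\in K_\alpha^*. \tag{9}$$

A *tile of level $r$* is an $(n-1)$-dimensional polytope $T$, together with a label $\alpha$ with $|\alpha|=r$ and a unit normal $\nu_T$ such that $\langle\nu_T,g_i^\alpha\rangle>0$ for all $i$. We write $d_T:=d^\alpha$ and define the *weight* of $T$ by
$$W(T):=\operatorname{area}(T)\,\langle\nu_T,d_T\rangle .$$

**Lemma 11 (Refining a tile).** *Let $T$ be a tile of level $r\le N-2$ with label $\alpha$. Let $\ell:=N-r$, $\eta>0$ and $0<\xi<1$. There are finitely many pairwise disjoint tiles in $T+\eta\mathbb B_n$, called the children of $T$, such that:*

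*(a) for each child there is an $i$ such that its label is $\alpha+\mathbf e_i$ and its normal is a positive multiple of $\mathbf e_i-\alpha_i\mathbf 1/N$;*

*(b) no two points in the union of the children differ by a vector of $\operatorname{int}C_\alpha$;*

*(c) the total weight of the children is at least $\xi\,\frac{\ell+n-1}{\ell}\,W(T)$.*

**Proof.** Write $g_i=g_i^\alpha$, and let $\{\varphi=0\}$ be the hyperplane of $T$, where $\varphi$ is affine with gradient $\nu_T$. For $h>0$, consider the grid generated by $hg_1,\dots,hg_n$. Let $\Omega$ be the union of the sets $p-C_\alpha$ over all grid points $p$ with $\varphi(p)\le0$.

The set $\Omega$ is a union of closed grid cells, and its boundary lies within $O(h)$ of the hyperplane. Since $\Omega-\operatorname{int}C_\alpha\subseteq\operatorname{int}\Omega$, no two points of $\operatorname{bd}\Omega$ differ by a vector of $\operatorname{int}C_\alpha$.

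Each column of cells in the direction $g_i$ has a last cell contained in $\Omega$. Call its upper facet a facet of type $i$. Such a facet $F$ lies in $\operatorname{bd}\Omega$. Its upper unit normal $\nu_F$ is orthogonal to $g_j$ for $j\ne i$, and so is a positive multiple of $\mathbf e_i-\alpha_i\mathbf 1/N$.

The projections of the facets of type $i$ along $g_i$ cover the hyperplane. Keep those whose projection meets $T$. For small $h$, they lie in $T+\eta\mathbb B_n$. As their projections cover $T$,
$$\sum_{F\text{ kept, of type }i}\operatorname{area}(F)\langle\nu_F,g_i\rangle\ge\operatorname{area}(T)\langle\nu_T,g_i\rangle . \tag{10}$$
Shrink each kept facet about its centre so that its area is multiplied by $\xi$. This makes the facets pairwise disjoint. Give those of type $i$ the label $\alpha+\mathbf e_i$. Since
$$g_j^{\alpha+\mathbf e_i}=(1-1/\ell)g_j+g_i/\ell,$$
they are tiles, and $\langle\nu_F,d^{\alpha+\mathbf e_i}\rangle=\frac{\ell+n-1}{n\ell}\langle\nu_F,g_i\rangle$. Summing (10) over $i$ proves (c). ∎

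**Proof of Theorem 9(ii).** After dividing the objectives and $\beta$ by $\mu$, we may assume that $\mu=1$. If $L<1+128n^3$, Example 5 with $Q=[-1/n,1/n]^n$ and $\beta=1/n$ suffices. Otherwise, let $N\ge2$ be the largest integer such that
$$M:=8/\gamma^2=32n^3N^2\le L-1 .$$
Then $L\le128n^3N^2$.

*Step 1: a thin layer.* Fix a tile $T_0\subseteq\mathbf 1^\perp\cap\frac14\mathbb B_n$ with label $0$, depending only on $n$. Put $\varrho_0:=1$. We choose numbers $\varrho_r>0$ recursively, and always write $\eta_r:=\gamma\varrho_r/16$.

Given the tiles of level $r\le N-2$, obtain those of level $r+1$ by applying Lemma 11 to each of them, with $\eta=\eta_r/2$ and $\xi=2^{-1/N}$. Let $s_{r+1}$ be the least distance between distinct tiles of level $r+1$, and put
$$\varrho_{r+1}:=\min\{\varrho_r/2,\ \gamma^2s_{r+1}/64\}.$$
Here $s_{r+1}>0$, because children of the same tile are disjoint and $\eta_r<s_r$ for $r\ge1$.

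Choose $0<\tau\le\eta_{N-1}$ so small that $\varrho_N:=96n^{3/2}\tau\le\varrho_{N-1}/2$. For each tile $T$ of level $N-1$, let $\Sigma_T:=T+[0,\tau]d_T$, and let $\Sigma$ be the union of these prisms. The *ancestors* of a point of $\Sigma_T$ are $T$ and the tiles from which $T$ descends.

Since $\eta_{r+1}\le\eta_r/2$, downward induction shows that each point of $\Sigma$ is within $\eta_r$ of its ancestor of level $r$. In particular, $\Sigma\subseteq\frac12\mathbb B_n$. If $a,y\in\Sigma$ have different ancestors of level $r$, then
$$\|y-a\|\ge s_r-2\eta_r\ge s_r/2\ge32\varrho_r/\gamma^2. \tag{11}$$
So the prisms are disjoint, and Lemma 11(c) gives
$$\operatorname{vol}\Sigma=\tau\sum_TW(T)\ge\frac\tau2W(T_0)\prod_{\ell=2}^N\frac{\ell+n-1}\ell\ge\frac{W(T_0)}{2\,n!}\,\tau N^{n-1}. \tag{12}$$

Let $T$ have level $N-1$ and label $\alpha+\mathbf e_i$, where $\alpha$ is the label of its parent. The vector $\mathbf e_i-\alpha_i\mathbf 1/N$ has norm at least $1/\sqrt2$, and its inner product with $d_T$ is $(1+1/n)/N$. Hence $\langle\nu_T,d_T\rangle\le3/N$. Consequently,
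$$\text{every point of }\Sigma_T\text{ is within }3\tau/N=\eta_N\text{ of the hyperplane of }T. \tag{13}$$

*Step 2: the objectives.* Fix $a\in\Sigma$. Let $C_r$ and $K_r$ be the cones associated with the label of its ancestor of level $r$. Define
$$P:=\sum_{r=0}^{N-1}(K_r^*\cap\varrho_r\mathbb B_n),\qquad f_a(x):=\frac{1+M}2\|x-a\|^2-\frac M2\operatorname{dist}^2(x-a,P).$$
The set $P$ is compact and convex, and it contains $0$. Denoting by $\Pi_P$ the Euclidean projection onto $P$, we have
$$\nabla f_a(x)=x-a+M\,\Pi_P(x-a).$$
As $\Pi_P$ is monotone and nonexpansive, $f_a\in\mathcal F_{1,L}$. Its minimizer is $a$.

*Step 3: a common direction.* We claim that, for every tile $T$ of level $N-1$,
$$\langle\nabla f_a(y),d_T\rangle\ge-\varrho_N\qquad\forall a\in\Sigma,\ \forall y\in\Sigma_T. \tag{14}$$
Put $v:=y-a$ and $d:=d_T$, and note that $\|d\|\le1$. Write $p:=\Pi_P(v)=\sum_rp_r$, with $p_r\in K_r^*\cap\varrho_r\mathbb B_n$. Let $k$ be the highest level at which $a$ and $y$ have the same ancestor. By (9) and (11),
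$$\langle p_r,d\rangle\ge\gamma\|p_r\|\quad(r\le k),\qquad\sigma:=\sum_{r>k}\|p_r\|\le\gamma^2\|v\|/16. \tag{15}$$
Indeed, $\sigma=0$ if $k=N-1$, and $\sigma\le2\varrho_{k+1}$ otherwise.

If $\|v\|\le\varrho_N$, then $k=N-1$ by (11). So $\langle p,d\rangle\ge0$, and (14) follows.

Otherwise, choose $j\in\{0,\dots,N-1\}$ with $\varrho_{j+1}<\|v\|\le\varrho_j$. By (11), $j\le k$. There is a vector $v'\notin-\operatorname{int}C_j$ with
$$\|v-v'\|\le2\eta_{j+1}\le\gamma\|v\|/8 .$$
For $j<N-1$, it is obtained by moving $a$ and $y$ to their ancestors of level $j+1$ and using Lemma 11(b). For $j=N-1$, it is obtained by projecting both points onto the hyperplane of $T$ and using (13), since $\langle\nu_T,\cdot\rangle$ is positive on $\operatorname{int}C_{N-1}$. By (8),
$$\operatorname{dist}(v,-K_j)\ge\frac\gamma2\cdot\frac78\|v\|-\frac\gamma8\|v\|\ge\frac\gamma4\|v\|.$$

By the optimality condition for the projection, $p_j$ maximizes $\langle v-p,\cdot\rangle$ over $K_j^*\cap\varrho_j\mathbb B_n$. If $\|p_j\|<\varrho_j$, this forces $v-p\in-K_j$, and so $\|p\|\ge\gamma\|v\|/4$. If $\|p_j\|=\varrho_j$, then $\|p_j\|\ge\|v\|$. In both cases, $\sum_r\|p_r\|\ge\gamma\|v\|/4$. Now (15) gives
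$$\langle p,d\rangle\ge\gamma\Big(\frac\gamma4\|v\|-\sigma\Big)-\sigma\ge\frac{\gamma^2}8\|v\|=\frac{\|v\|}M .$$
Thus $\langle v+Mp,d\rangle\ge0$, which proves (14).

*Step 4: conclusion.* Choose $t>0$ so small that $\Sigma':=\{y:y+t\mathbb B_n\subseteq\Sigma\}$ has at least half the volume of $\Sigma$. Choose a finite set $A\subseteq\Sigma$ such that every point of $\Sigma$ is at distance less than $t\sin\theta$ from $A$. Take the functions $f_a$, $a\in A$, as objectives. Then $A\subseteq E$.

Suppose that $y\in\Sigma'\setminus E$. By Lemmas 2 and 10 with $\beta=0$, there is a unit vector $e$ such that the open ball with centre $y+te\in\Sigma$ and radius $t\sin\theta$ misses $E$. This contradicts the choice of $A$. Hence $\Sigma'\subseteq E\cap\operatorname{int}X\subseteq X_h^0$.

Finally, put $\beta:=100n^2\tau$, so that $\beta>\sqrt n\,\varrho_N$. Since $\|d_T\|\ge1/\sqrt n$, (14) shows that $e=d_T/\|d_T\|$ satisfies (1) at every point of $\Sigma_T$. Therefore $\Sigma'\subseteq X_h^0\setminus X_h^\beta$. By (12),
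$$\operatorname{vol}(X_h^0\setminus X_h^\beta)\ge\frac{W(T_0)}{400\,n^2\,n!}\,N^{n-1}\beta .$$
The inequality $N^2\ge L/(128n^3)$ completes the proof. ∎

## 6 Conclusions and further research

For strongly convex quadratic programs, the volume of the weakly efficient set certifies the existence of highly robust solutions, whatever the number and the conditioning of the objectives (Theorem 3 and Corollary 4). For smooth objectives, no certificate of this kind is independent of conditioning (Theorem 6). In fixed dimension, the best constant in the volume bound has order $(L/\mu)^{(n-1)/2}$ (Theorem 9).

Three questions remain open. First, Theorem 9(ii) proves the optimality of the volume bound, but not of the radius bound derived from it. Theorem 6 shows only that the latter must depend on $L/\mu$. Second, the example in Theorem 9(ii) uses a very small $\beta$ and a number of objectives that depends on $L/\mu$, so the optimal order for fixed $m$ is undetermined. Third, we do not know whether the constant $\Gamma_n$ in Theorem 3 can be replaced by a polynomial in $n$.
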